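# Below a Universal Load, Belief Propagation Is Asymptotically Equivalent to MAP Estimation for Sparse Random Linear Systems of Every Degree in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper asks whether there is a load below which belief propagation (BP) is optimal for a sparse linear system with Gaussian noise, whatever the degrees, the input distribution and the signal-to-noise ratio (SNR). The answer is yes for independent inputs with finite eighth moments on locally tree-like graphs. For random ensembles with arbitrary symbol degrees and weights, finite mean degree and SNR, and regular or Poisson chip degrees, the BP posterior of a symbol approaches the maximum *a posteriori* (MAP) posterior in total variation if the load is at most 1/2500. For matrices with entries 0, ±1, it suffices that the largest row weight be at most 1/24 of the smallest column weight. For regular matrices with random signs and i.i.d. bounded inputs, every load below a constant $\beta_\infty>0.69$ suffices once the degree exceeds a number that depends on the load alone. This constant is the exact threshold below which the Guo–Verdú equation has a unique solution for all bounded inputs. In each case the convergence is geometric after a number of iterations logarithmic in the SNR.**

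## I. Introduction

Suppose that $K$ independent symbols are mixed by a sparse $L\times K$ matrix and observed in Gaussian noise, as in sparsely spread code-division multiple access (CDMA). The MAP detector uses the exact posterior of each symbol, while BP approximates it from nearby observations. The ratio $\beta=K/L$ is the load.

For dense matrices, Tanaka [2] and Guo and Verdú [3] described optimal detection through the equation
$$\eta^{-1}=1+\beta\,\mathcal E(\eta),\tag{1}$$
where $\mathcal E(\eta)$ is the minimum mean-square error (MMSE) of a symbol $X$ given $\sqrt\eta X+N$. Proofs for Gaussian matrices appear in [4], [5]. Following Montanari and Tse [6], Wang and Guo [1], [7] showed that BP and MAP agree for sparse matrices when (1) has a unique solution. The agreement is obtained as the degrees tend to infinity, where the interference becomes Gaussian.

The admissible load in [1] depends on the input distribution. Jeon *et al.* [8] computed it for common constellations. A bound of Dytso *et al.* [9] on the derivative of the MMSE implies that (1) has a unique solution for every input if $\beta<1/3$.

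At finite degree there is no scalar equation, and much less is known. Gaussian inputs were treated in [10], and replica predictions are given in [11]. Montanari [12] showed that the posteriors of a slightly perturbed system follow a mixture of density evolution fixed points, which does not decide whether BP finds the right one. Kudekar and Macris [13] proved decay of correlations for binary sparse-graph codes at sufficiently high or low noise. Yu and Polyanskiy [14] proved uniqueness of the BP fixed point for pairwise Ising broadcasting.

Wang and Guo admit symbols of bounded degree in their ensembles, and they end by contrasting linear systems with codes. This suggests asking whether one load makes BP optimal for all degrees, inputs and SNRs at once. For codes there is no such load (Section III-D). Nor does a small load make the graph subcritical: with symbol degree $\Lambda$, the branching number is about $\beta\Lambda^2$.

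This paper establishes three results for locally tree-like graphs and inputs with finite eighth moments.

(i) The load 1/2500 is admissible for random ensembles with arbitrary symbol degrees and weights and regular or Poisson chip degrees.

(ii) For deterministic matrices with entries $0,\pm1$, a ratio of 1/24 between row and column weights is admissible.

(iii) For regular matrices with random signs and bounded i.i.d. inputs, every load below the input-free threshold $\beta_\infty$ of (1) is admissible beyond a finite degree, which is the same for all inputs and SNRs.

To our knowledge, no admissible load of this kind was previously known at finite degree.

The proof takes two samples from the posterior and conditions on the unordered pair of values at each site. What remains is an Ising chain without external field. This device goes back to the duplicate variables of Ginibre [15] and to cluster swapping [16], and sums of squared path correlations are familiar from [17]. The new point is that the couplings of the chain are controlled by the errors of a *linear* receiver, whose size does not depend on the input distribution.

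Section II gives the model and Section III the results. Section IV derives the Ising chain. Sections V and VI complete the proofs, and Section VII concludes.

## II. Model and Formulation

### A. Linear System

Let
$$\boldsymbol Y=\boldsymbol S\boldsymbol X+\boldsymbol N,\qquad \boldsymbol N\sim\mathcal N(0,\boldsymbol I).$$
The real symbols $X_k\sim P_k$ are independent of each other and of $\boldsymbol N$. The receiver knows $\boldsymbol S$ and the laws $P_k$. Amplitudes and normalization factors may be absorbed into $P_k$. Each symbol has a scale $\sigma_k>0$ such that
$$\mathsf E|X_k-\tilde X_k|^8\le\sigma_k^8,$$
where $\tilde X_k$ is an independent copy of $X_k$.

### B. Factor Graph and BP

Symbol $k$ is joined to chip $l$ when $S_{lk}\ne0$. Fix a root symbol. The chips at distance $2g-1$ from it and the symbols at distance $2g$ form *generation* $g$. Let $\mathcal T_t$ be the subgraph on generations $0,\dots,t$, and let $\boldsymbol Y^{(t)}$ be its chip outputs. A chip of generation $g$ has *height* $t-g$.

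When $\mathcal T_t$ is a tree, $t$ iterations of BP produce the law $p^{(t)}$ of the root symbol given $\boldsymbol Y^{(t)}$. Let $p$ be its law given $\boldsymbol Y$. The quantity of interest is
$$\delta_t=\mathsf E\,\|p^{(t)}-p\|_{\rm TV}^2\le1,$$
where the expectation is over $\boldsymbol X$ and $\boldsymbol N$.

### C. The Ensembles

The *type* of a symbol consists of its degree $\Lambda$, its nonzero weights $s_1,\dots,s_\Lambda$, its law and its scale $\sigma$. An ensemble is specified by an arbitrary distribution of types with $0<\mathsf E\Lambda<\infty$ and a distribution of chip degrees with $0<\mathsf E\Gamma^2<\infty$. Its load is $\beta=\mathsf E\Gamma/\mathsf E\Lambda$.

The associated random tree is generated as follows.

- The root has a random type and one chip on each edge.
- Each chip has degree $j$ with probability $j\,\mathsf P\{\Gamma=j\}/\mathsf E\Gamma$, and hence $j-1$ children.
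- Each child has a type drawn with bias proportional to $\Lambda$. It is attached by a uniformly chosen edge, and its other edges lead to new chips.

All choices are independent. Thus, for any nonnegative function $f$ of a type and one of its edges, the sum over the children of a chip satisfies
$$\mathsf E\sum_{\text{children}}f=\tilde\beta\;\mathsf E\sum_{j=1}^{\Lambda}f(\text{type},j),\qquad
\tilde\beta=\beta\,\frac{\mathsf E[\Gamma(\Gamma-1)]}{(\mathsf E\Gamma)^2}.\tag{2}$$
For regular or Poisson chip degrees, $\tilde\beta\le\beta$.

For a finite random system with a uniformly chosen root, let $\epsilon_t$ be the total variation distance between the law of $\mathcal T_t$, types included, and that of the first $t$ generations of this tree. If edges are matched at random and the two distributions are fixed, then $\epsilon_t\to0$ as $K\to\infty$ for every $t$ (see, e.g., [18]). This covers the ensembles C1–C3 of [1] at any fixed mean degree.

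## III. Main Results

Each theorem specifies a parameter $\mathsf{snr}$. Write
$$t_0=2+\lceil\log_{20}(1+\mathsf{snr})\rceil .$$

### A. Arbitrary Degrees and Weights

*Theorem 1 (Universal load):* Suppose that $\tilde\beta\le1/2500$ and $\mathsf{snr}=\mathsf E[\sigma^2\sum_js_j^2]<\infty$. Then for all $t>t_0$,
$$\mathsf E\,\delta_t\le3\,(2040\,\tilde\beta)^{t-t_0}+\epsilon_t .$$

For each fixed ensemble of this kind, $\lim_{t\to\infty}\limsup_{K\to\infty}\mathsf E\,\delta_t=0$. In particular, for a finite constellation the minimum symbol error probability has a large-system limit at every SNR, and density evolution computes it.

The same double limit vanishes when the degrees grow with $K$, provided that $\tilde\beta\le 1/2500$, $\mathsf{snr}$ stays bounded and $\epsilon_t\to0$. One example is the ensemble in [1, Sec. III-C], in which half of the symbols keep degree two. There each chip receives a Poisson($\beta$) number of terms of order one, so the central limit theorem does not apply to the interference. Theorem 1 does not use it.

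### B. Antipodal Chips

*Theorem 2 (Deterministic matrices):* Let $\boldsymbol S$ have entries in $\{0,\pm1\}$, with at least $\Lambda$ nonzero entries in each column and at most $\Gamma$ in each row, where $\Gamma\le\Lambda/24$. Let $\mathsf{snr}=\Lambda\max_k\sigma_k^2$. If $t>t_0$ and $\mathcal T_t$ is a tree, then
$$\delta_t\le3\,(22\,\Gamma/\Lambda)^{t-t_0}.$$

### C. Large Degrees

Define
$$\frac1{\beta_\infty}=\sup_{X\text{ bounded}}\mathsf E\big[\mathsf{var}(X\mid X+N)^2\big].$$

*Proposition 1:* We have $0.698<\beta_\infty\le1$. If $\beta<\beta_\infty$, then (1) has a unique solution for every bounded input. If $\beta>\beta_\infty$, it has at least three solutions for some input with a finite alphabet.

The numerical threshold for 64-QAM in [8] indicates that $\beta_\infty\le0.843$.

*Theorem 3 (All loads below $\beta_\infty$):* For each $\beta\in(0,\beta_\infty)$ there are $\Lambda_0$, $C$ and $q<1$, depending only on $\beta$, with the following property. Let the factor graph be regular with symbol degree $\Lambda\ge\Lambda_0$ and chip degree $\Gamma\le\beta\Lambda$. Let the nonzero entries be independent fair signs. Let the symbols be i.i.d. with any law on an interval of length $\sigma$, and put $\mathsf{snr}=\Lambda\sigma^2$ and $t_1=\lceil C\log(2+\mathsf{snr})\rceil$. If $t>t_1$ and $\mathcal T_t$ is a tree, then
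$$\mathsf E\,\delta_t\le C\,q^{\,t-t_1}.$$

### D. The Role of the Noise

No universal load exists for general additive noise, because such noise can turn the system into a low-density generator-matrix code. Fix any $\beta\le1/2$. Let each chip add three randomly chosen uniform bits to noise that is uniform on $\{2,4,\dots,2M\}$. Except with probability $1/M$, a chip reveals only a parity.

Let $\bar\Lambda=3/\beta$. On the tree, the probability that a BP message is nonuniform obeys $x_{t+1}\le\bar\Lambda(x_t^2+1/M)$ with $x_0=0$. For $M\ge4\bar\Lambda^2$ it stays below $2\bar\Lambda/M$, so the bit error rate of BP is near $1/2$ for large $M$.

On the other hand, a word at relative distance at least $1/4$ from $\boldsymbol X$ satisfies a given parity with probability at most $9/16+o(1)$. A union bound over $2^K$ words shows that the MAP bit error rate is at most $1/4+o(1)$.

## IV. Reduction to an Ising Chain

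Throughout this section $\mathcal T_t$ is a fixed tree and $1\le n<t$.

### A. Revealing One Symbol at a Time

For probability measures with densities $f,g$, let $\Delta=\int(f-g)^2/(f+g)$. This is an $f$-divergence, and the Cauchy–Schwarz inequality gives $\|\cdot\|_{\rm TV}^2\le\Delta/2$.

List the symbols of generation $n$ in any order as $k_1,\dots,k_M$. Let $\mathcal F_j$ be generated by $\boldsymbol Y^{(t)},X_{k_1},\dots,X_{k_j}$. Let $\mu_j$ be the law of the root symbol given $\mathcal F_j$, and put $\Delta_j=\mathsf E\,\Delta(\mu_j,\mu_{j-1})$.

*Lemma 1:* $\delta_t\le2\sum_j\Delta_j$.

*Proof:* We start from the genie comparison of [1]. Generation $n$ separates the root from all later chips. Hence $\mu_M$ is also the posterior given $\boldsymbol Y$ and generation $n$, and $p=\mathsf E[\mu_M\mid\boldsymbol Y]$. Since $\mu_0=p^{(t)}$, convexity gives $\delta_t\le\frac12\mathsf E\,\Delta(\mu_M,\mu_0)$.

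All the $\mu_j$ have positive densities with respect to the prior of the root. The ratios $f_j=d\mu_j/d\mu_0$ form a martingale, and $\Delta(\mu_j,\mu_0)=\int\phi(f_j)\,d\mu_0$ with $\phi(x)=(x-1)^2/(x+1)$. Moreover,
$$\phi(y)-\phi(x)-\phi'(x)(y-x)=\frac{4(y-x)^2}{(y+1)(x+1)^2}\le\frac{4(y-x)^2}{x+y}.$$
Take $x=f_{j-1}$ and $y=f_j$, integrate, and sum over $j$. The linear terms have mean zero, so $\mathsf E\,\Delta(\mu_M,\mu_0)\le4\sum_j\Delta_j$. ∎

### B. Two Replicas

Fix $j$ and write $\mathcal F=\mathcal F_{j-1}$. Label the symbols on the path from the root to $k_j$ by $0,\dots,n$, and the chips between them by $1,\dots,n$. Then
$$Y_i=s_i^-X_{i-1}+s_i^+X_i+R_i+N_i ,$$
where $R_i$ is the contribution of the off-path children of chip $i$.

Let $\mathcal G$ consist of the data in $\mathcal F$ other than $Y_1,\dots,Y_n$. Removing the path chips cuts the tree into independent pieces. Therefore $X_0,\dots,X_n,R_1,\dots,R_n$ are independent given $\mathcal G$.

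Draw a conditionally independent copy $\boldsymbol X'$ of the symbols of $\mathcal T_t$ given $\mathcal F$. On the chips of $\mathcal T_t$, set $\boldsymbol N'=\boldsymbol Y-\boldsymbol S\boldsymbol X'$. Then $(\boldsymbol X',\boldsymbol N')$ has the same law as $(\boldsymbol X,\boldsymbol N)$. Define
$$D_i=\frac{|X_i-X_i'|}{\sqrt2},\qquad r_i=\frac{|R_i-R_i'|}{\sqrt2},\qquad T_i=\frac{N_i'-N_i}{\sqrt2}.$$
Let $\tau_i$ and $\omega_i$ be the signs of $X_i-X_i'$ and $R_i-R_i'$, with ties broken by fair coins.

Let $\Omega$ be generated by $\mathcal F$ and all the unordered pairs $\{X_i,X_i'\}$ and $\{R_i,R_i'\}$. Let $\mathcal H$ be generated by $\mathcal F$, $\{X_0,X_0'\}$ and $\{X_n,X_n'\}$. Put $\rho_i=\mathsf E[\tau_{i-1}\tau_i\mid\Omega]$.

*Lemma 2:* The variables $|T_i|$ are independent given $\Omega$, and
$$\Delta_j\le2\,\mathsf E\big(\mathsf E[\tau_0\tau_n\mid\mathcal H]\big)^2\le2\,\mathsf E\prod_{i=1}^n\rho_i^2.\tag{3}$$

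*Proof:* For two independent samples given $\mathcal G$, the signs are independent and uniform given the unordered pairs. Conditioning on the path chips multiplies this law by
$$\prod_ie^{-(N_i^2+N_i'^2)/2}=\prod_ie^{-(N_i+N_i')^2/4}\,e^{-T_i^2/2}.$$
Here $N_i+N_i'$ is $\Omega$-measurable, while
$$T_i=s_i^-D_{i-1}\tau_{i-1}+s_i^+D_i\tau_i+r_i\omega_i .$$
Thus $|T_i|$ depends on the signs only through $(\tau_{i-1}\tau_i,\tau_i\omega_i)$. Given $\Omega$, these $n$ pairs are therefore independent, and $\tau_0$ is uniform and independent of them. In particular $\mathsf E[\tau_0\tau_n\mid\Omega]=\prod_i\rho_i$, which gives the second inequality.

The number $\Delta_j$ is the mean divergence, given $\mathcal F$, between the laws of $(X_0,X_n)$ and $(X_0,X_n')$. Given $\mathcal H$, these two vectors are the same function of $(\tau_0,\tau_n)$ and $(\tau_0,-\tau_n)$ respectively. The laws of those sign pairs have masses $(1\pm\rho)/4$, where $\rho=\mathsf E[\tau_0\tau_n\mid\mathcal H]$, and their divergence is $2\rho^2$. Data processing gives the first inequality. ∎

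Let $\kappa(x)=\min(1,2x)$ and $\varphi(T)=\max\{1,(1+|T|)^2/4\}$.

*Lemma 3:* With $a=|s_i^-|D_{i-1}$, $b=|s_i^+|D_i$ and $r=r_i$,
$$|\rho_i|\le ab\max(1,r^2),\tag{4}$$
$$|\rho_i|\le\kappa(a)\,\kappa(b)\,\mathsf E[\varphi(T_i)\mid\Omega].\tag{5}$$

*Proof:* Up to sign, $\rho_i=\langle\tau\tau'\rangle$ for three spins with weight $e^{-T^2/2}$, where $T=a\tau+b\tau'+r\omega$. Summing over $\omega$ gives
$$\langle\tau\tau'\rangle=\frac{x-y}{1-xy},\qquad x=\tanh(ar)\tanh(br),\quad y=\tanh(ab).$$
The modulus is at most $\max(x,y)$, which proves (4).

For (5), assume $b\le a$ by symmetry. If $b\ge1/2$, the bound is trivial. If $a\le1/2$, then $r\le1+|T|$ for every choice of spins, and (5) follows from (4). If $b<1/2<a$, the conditional mean of $\tau'$ given the other spins is $-\tanh(b(a\tau+r\omega))$. Hence $|\rho_i|\le b\langle|T|+b\rangle\le\kappa(b)\langle\varphi(T)\rangle$. ∎

### C. Linear Estimates

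For a linear form $e=\sum\alpha_k(X_k-\mathsf EX_k)+\sum\gamma_lN_l$, call $v=\sum\alpha_k^2\sigma_k^2+\sum\gamma_l^2$ its *nominal variance*. Then
$$\mathsf E\,e^{2m}\le(2m-1)!!\,v^m,\qquad m\le4.\tag{6}$$
To see this, replace $X_k-\mathsf EX_k$ by $X_k-\tilde X_k$ using Jensen's inequality, and expand. Odd moments vanish, and even moments are at most the Gaussian ones.

Define, from the leaves upward,
$$\frac1{v_k}=\frac1{\sigma_k^2}+\sum_{l\text{ child of }k}\frac{S_{lk}^2}{u_l},\qquad
u_l=1+\sum_{k\text{ child of }l}S_{lk}^2v_k.\tag{7}$$
Each $X_k$ has an affine estimate from its own subtree whose error has nominal variance $v_k$. Indeed, subtracting the children's estimates from $Y_l$ leaves the parent's term plus an error of nominal variance $u_l$. These observations are then combined with the prior mean by inverse-variance weights.

For path symbol $i$, omit the path chip from this combination. Call the estimate $\hat X_i$, its error $e_i=X_i-\hat X_i$, and the nominal variance $\bar v_i$. Estimate $R_i$ in the same way from the off-path children, with error $\zeta_i$ of nominal variance $w_i$.

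The variables $e_i$, $\zeta_i$ and $N_i$ involve disjoint pieces, so they are all independent. Both replicas share the same estimates, so
$$X_i-X_i'=e_i-e_i',\qquad R_i-R_i'=\zeta_i-\zeta_i' .$$

Let $h(z)=1+z^2/4$. For a standard Gaussian $N$, put
$$B_2=\mathsf Eh(N)^2=\tfrac{27}{16},\qquad B_4=\mathsf Eh(N)^4=\tfrac{1145}{256},$$
$$g(w)=\mathsf E\big(1+\tfrac w2N^2\big)^4=1+2w+\tfrac92w^2+\tfrac{15}2w^3+\tfrac{105}{16}w^4 .$$

*Lemma 4 (Path bound):* For arbitrary weights,
$$\mathsf E\prod_i\rho_i^2\le B_2^2B_4^{2n-1}\prod_{i=1}^n\min\{1,8(s_i^-)^2\bar v_{i-1}\}\,\min\{1,8(s_i^+)^2\bar v_i\}.\tag{8}$$
For weights $\pm1$,
$$\mathsf E\prod_i\rho_i^2\le B_2^2B_4^{n-1}\prod_{i=1}^n4\,\bar v_{i-1}\bar v_i\,g(w_i).\tag{9}$$

*Proof:* Let $Z_i=e_i/\sqrt{\bar v_i}$. The inequality $(x-y)^2\le(1+x^2)(1+y^2)$ gives
$$D_i^2\le2\bar v_i\,h(Z_i)h(Z_i'),\qquad \max(1,r_i^2)\le(1+\zeta_i^2/2)(1+\zeta_i'^2/2).\tag{10}$$
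Since $h\ge1$, it follows that $\kappa(|s|D_i)^2\le\min(1,8s^2\bar v_i)\,h(Z_i)h(Z_i')$.

We also have $\varphi(T_i)\le h(N_i)h(N_i')$. To check this, let $x=|N_i|/2$, $y=|N_i'|/2$ and $z=x+y$, so that $(1+|T_i|)/2\le\frac12+z/\sqrt2$. The product $h(N_i)h(N_i')$ equals $z^2+(1-xy)^2$. Its square root is at least $1+z^2/4$ when $z\le2$, and at least $z$ when $z>2$. In both cases this is at least $\frac12+z/\sqrt2$.

Square (5), apply Jensen's inequality, and use the conditional independence in Lemma 2. This bounds $\mathsf E\prod\rho_i^2$ by the product of minima in (8) times $\mathsf E[HH']$, where
$$H=h(Z_0)h(Z_n)\prod_{i=1}^{n-1}h(Z_i)^2\prod_{i=1}^nh(N_i)^2$$
and $H'$ is the same function of the second replica. As the replicas have the same law, $\mathsf E[HH']\le\mathsf EH^2$. Independence and (6) give $\mathsf EH^2\le B_2^2B_4^{2n-1}$.

For (9), argue in the same way from (4) and (10), with $1+\zeta_i^2/2$ in place of $h(N_i)$. ∎

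The input laws enter Lemma 4 only through the recursion (7). It remains to show that this recursion forgets them.

## V. The Equivalence of BP and MAP at Every Degree

Take $n=t-t_0$. Every child chip of a symbol of generation at most $n$ then has height $m\ge t_0-1$, and so $20^{-m}\mathsf{snr}\le1/20$. By Lemmas 1 and 2,
$$\delta_t\le4\sum_{\text{paths}}\mathsf E\prod_i\rho_i^2 .\tag{11}$$

### A. Proof of Theorem 2

If $\Gamma\le1$ there are no paths. Assume $\Gamma\ge2$, so that $\Lambda\ge48$, and write $\beta=\Gamma/\Lambda$.

Let $U_m$ be the largest $u_l$ at height $m$. By (7), $U_0\le1+\mathsf{snr}/24$ and
$$U_{m+1}\le1+\frac{\Gamma-1}{\Lambda-1}U_m\le1+\frac{U_m}{24}.$$
Hence $U_m\le\frac{24}{23}+\frac1{480}<u:=1.046$ for $m\ge t_0-1$. It follows that $w_i\le u/24$ and $g(w_i)\le1.1$. A path symbol of degree $d\ge\Lambda$ has $\bar v\le u/(d-2)$ in the interior of the path, and $\bar v\le u/(d-1)$ at either end.

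Sum (9) over paths, starting from the far end.

- The last symbol contributes at most $1.1(\Gamma-1)\cdot2B_2u/(\Lambda-1)\le3.9\beta$.
- Each interior symbol, with the choice of its next chip, contributes at most $1.1\cdot4B_4u^2(\Gamma-1)(d-1)/(d-2)^2\le22\beta$. Here we used $\Gamma-1\le\beta(\Lambda-24)$ and $(\Lambda-24)(d-1)\le(d-2)^2$.
- The root contributes at most $2B_2u\,d/(d-1)\le3.61$.

By (11), $\delta_t\le4(3.61)(3.9\beta)(22\beta)^{n-1}\le3(22\beta)^n$. ∎

### B. Proof of Theorem 1

A symbol may now carry almost all of its energy on one or two edges. The next lemma shows that the minima in (8) are summable nonetheless.

*Lemma 5:* Let $x_1,\dots,x_\Lambda>0$ and $\lambda>0$. Declare each index good independently with probability $\pi>0$. Let $c_j$ be the sum of $x_m$ over good $m\ne j$, and $c_{jk}$ the sum over good $m\ne j,k$. With the convention $x/0=\infty$,
$$\mathsf E\sum_j\min\Big(1,\frac{\lambda x_j}{c_j}\Big)\le\frac{\lambda+1}{\pi},$$
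$$\mathsf E\sum_{j\ne k}\min\Big(1,\frac{\lambda x_j}{c_{jk}}\Big)\min\Big(1,\frac{\lambda x_k}{c_{jk}}\Big)\le\frac{(\lambda+1)(\lambda+2)}{\pi^2}.$$

*Proof:* Each summand is independent of whether its own indices are good. Restricting the sums to good indices therefore multiplies their means by $\pi$ and $\pi^2$. So it suffices to treat $\pi=1$.

The first bound follows from $\min(1,\lambda x/c)\le(\lambda+1)x/(x+c)$. For the second, let
$$f_c(x,y)=\frac{xy}{x+y+c}\Big(\frac1{x+c}+\frac1{y+c}\Big)=\frac x{x+c}+\frac y{y+c}-\frac{x+y}{x+y+c}.$$
For $x,y\le c/\lambda$, the first expression shows that
$$\min(1,\lambda x/c)\min(1,\lambda y/c)\le\tfrac12(\lambda+1)(\lambda+2)f_c(x,y).$$
The second expression is nondecreasing in $x$ and in $y$, so this holds for all $x,y$. It also holds for $c=0$, where $f_0=1$. Finally, with $s=\sum_mx_m$,
$$\sum_{j\ne k}f_{c_{jk}}(x_j,x_k)=2\sum_{j\ne k}\frac{x_j}s\,\frac{x_k}{s-x_j}\le2 .\qquad∎$$

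Work on the random tree. Put $U_0=1+100\tilde\beta\,\mathsf{snr}$ and $U_{m+1}=1+U_m/20$. We claim that a chip of height $m$ satisfies
$$\mathsf P\{u_l>U_m\}\le0.01.\tag{12}$$

For $m=0$, (2) gives $\mathsf E(u_l-1)=\tilde\beta\,\mathsf{snr}$, and Markov's inequality applies.

For the induction step, call a chip of height $m$ good if $u_l\le U_m$. Given the type of a symbol, its child chips are good independently with a common probability at least $0.99$. With $x_j=s_j^2$, a symbol attached by edge $j$ has $v_k\le U_m/c_j$. At height $m+1$, equation (2) and Lemma 5 thus give
$$\mathsf P\{u_l>U_{m+1}\}\le\mathsf E\sum_{\text{children}}\min\Big(1,\frac{20x_j}{c_j}\Big)\le\frac{21\tilde\beta}{0.99}<0.01 .$$
This proves (12).

For $m\ge t_0-1$ we have $U_m\le\frac{20}{19}+\frac1{500}<\frac{17}{16}$. From now on call a chip good if $u_l\le17/16$. Each minimum in (8) is then at most the corresponding minimum in Lemma 5 with $\lambda=8.5$. Put
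$$m_1=\frac{9.5}{0.99},\qquad m_2=\frac{9.5\cdot10.5}{0.99^2}.$$

The minima belonging to a symbol depend only on its type and its off-path subtrees. These are independent of the subtree in which the path continues. By (2) and Lemma 5, the expected sum over paths of the product of minima is at most
$$m_1\,(\tilde\beta m_2)^{n-1}\,\tilde\beta m_1,$$
where the three factors come from the root, the interior symbols and the last symbol.

The bound on $\delta_t$ given by (8) and (11) therefore has mean at most
$$\frac{4B_2^2m_1^2}{B_4m_2}\,(B_4^2m_2\tilde\beta)^n\le3\,(2040\tilde\beta)^n .$$
That bound is a function of $\mathcal T_t$ and may be truncated at 1. Passing from the tree to the finite system therefore costs at most $\epsilon_t$. ∎

## VI. Relationship to the Fixed-Point Equation

### A. Proof of Proposition 1

Let $\psi(x)=\mathcal E(1/x)$, and let $J(x)$ be the Fisher information of $X+\sqrt xN$. We use the standard identities (see [19])
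$$\psi(x)=x-x^2J(x),\qquad\psi'(x)=x^{-2}\,\mathsf E\big[\mathsf{var}(X\mid X+\sqrt xN)^2\big].$$
By scaling, $\psi'\le1/\beta_\infty$. Equation (1) reads $x-\beta\psi(x)=1$ with $x=1/\eta$, so its solution is unique for $\beta<\beta_\infty$.

For $\beta>\beta_\infty$, quantizing a nearly extremal input gives a finite alphabet with $\beta\psi'(1)>1$. For a finite alphabet $\psi(x)=o(x)$ as $x\to0$. Thus $x-\beta\psi(x)$ starts from zero, is initially positive, tends to infinity, and is not monotone. It takes some positive value at least three times, and rescaling $X$ makes that value 1.

Uniform inputs on long intervals give $\beta_\infty\le1$. For the lower bound we use the theorem of Ledoux, Nair and Wang [20]: for a real random variable $X$, the function $\log J(x)$ is convex on $x>0$. Since $J(s)\le1/s$, for $0<s<1$ and $J=J(1)$ it gives
$$\psi'(1)=1-2J-J'(1)\le1-2J+\frac J{1-s}\log\frac1{sJ}\le1+\frac{e^{2s-3}}{s(1-s)}.$$
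The last step maximizes over $J>0$. At $s=0.3$ the right side is less than $1.4321$. ∎

### B. One Generation at Large Degree

We turn to Theorem 3, with $\sigma_k=\sigma$ and $\Gamma\ge2$. Constants in $O(\cdot)$ depend only on $\beta$. Terms $o(1)$ vanish as $\Lambda\to\infty$, uniformly in $\Gamma$, the input law, $t$, the generation, and the parameter $\theta$ introduced below.

In (7) we now have $U_{m+1}\le1+\beta U_m$ with $\beta<1$. Take $n=t-t_1$ with $C$ large. Then every symbol of generation at most $n$ has a linear estimate, from any $\Lambda-2$ of its child chips, with nominal variance $O(1/\Lambda)$. By Hoeffding's lemma its error is sub-Gaussian with variance proxy $O(1/\Lambda)$.

In Lemma 1, order generation $n$ by independent uniform labels on $[0,1]$. Given that the endpoint of the path has label $\theta$, every other symbol of generation $n$ has been revealed independently with probability $\theta$. Include this pattern and the signs of $\boldsymbol S$ in $\mathcal G$. Off-path subtrees rooted in the same generation are then i.i.d.

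For $1\le i\le n$, let $\bar m_i=O(1/\Lambda)$ be the MMSE of an off-path symbol of generation $i$ given the data in its subtree. Put $\eta_i=1/(1+\Gamma\bar m_i)$, which is bounded away from zero.

For a chip of generation $i$, let $R$ be the contribution of $\Gamma-1$ or $\Gamma-2$ such children, and let $W=R+N$. Let $F$ be the density of $W$ given their subtrees. In terms of conditional cumulants given these subtrees and $W$,
$$(\log F)'=-\mathsf E[N\mid\cdot\,],\qquad(\log F)''=\mathsf{var}(N\mid\cdot\,)-1,$$
and $(\log F)'''$ is minus the third cumulant of $N$.

Shifting the argument of $F$ tilts the conditional law of $R$ exponentially. Using $d|N|\le N^2/100+25d^2$, we obtain for all $d\ge0$
$$\sup_{|x|\le d}|(\log F)'''(W+x)|\le e^{50d^2}\,\Theta(W),\tag{13}$$
where $\Theta=8\,\mathsf E[|N|^3e^{N^2/100}\mid\cdot\,]\;\mathsf E[e^{N^2/100}\mid\cdot\,]$. The moment $\mathsf E\,\Theta(W)^4$ is at most an absolute constant.

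*Lemma 6:*

(a) $\mathsf E\,|(\log F)''(W)+\eta_i|^2=o(1)$.

(b) Let $V$ be the posterior variance of a symbol $X$ of generation $i-1$, given $\Lambda-2$ off-path child chips and their subtrees. Then $\Lambda^2\eta_i^2\,\mathsf EV^2\le1/\beta_\infty+o(1)$.

*Proof:* (a) Given the subtrees, $R$ is a sum of independent terms. After conditional centering, each has $L^4$ norm at most twice that of its linear error, hence $O(\Lambda^{-1/2})$. So the sum of their conditional variances is $\Gamma\bar m_i+O(\Lambda^{-1/2})$ in $L^2$. The sum of their conditional third absolute moments has mean $O(\Lambda^{-1/2})$.

Apply Lindeberg's replacement argument, with translates of the Gaussian density and of its first two derivatives as test functions. After centering, $F$, $F'$ and $F''$ are uniformly within $o(1)$, in probability, of their counterparts for $\mathcal N(0,1/\eta_i)$. The centered $W$ is tight, so $(\log F)''(W)+\eta_i\to0$ in probability. The moments of $\mathsf{var}(N\mid\cdot\,)$ are bounded, so the convergence holds in $L^2$.

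(b) The log-likelihood of the value $X+x/\sqrt\Lambda$ relative to $X$ is
$$\ell(x)=\sum_l\log\frac{F_l(W_l-s_lx/\sqrt\Lambda)}{F_l(W_l)} .$$
The summands are i.i.d. and independent of $X$. The scores $(\log F_l)'(W_l)$ are centered and have bounded third moments. Their variance is $-\mathsf E(\log F)''(W)=\eta_i+o(1)$.

By Taylor's formula, (13), part (a) and the central limit theorem, there is a coupling with $\xi\sim\mathcal N(0,\eta_i)$, independent of $X$, such that for each fixed $M$
$$\sup_{|x|\le M}\big|\ell(x)-x\xi+\eta_ix^2/2\big|\to0\quad\text{in probability.}$$
The quadratic $x\xi-\eta_ix^2/2$ is the exact log-likelihood for the Gaussian observation $\sqrt\Lambda X+\xi/\eta_i$.

Compare the posteriors of $x$ in the two models. In each model, $X$ and a posterior sample lie within $O(\Lambda^{-1/2})$ in $L^8$ of the same estimate. Both posteriors therefore have expected eighth moment $O(1)$, whatever the prior. In particular their expected masses outside $[-M,M]$ are $O(M^{-8})$, and their total variation distance tends to zero in probability.

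The same moment bound shows that their variances differ by $o(1)$ in $L^2$. For the Gaussian observation, the mean squared variance is at most $1/(\beta_\infty\eta_i^2)$ by definition. ∎

### C. Proof of Theorem 3

We use the first inequality in (3), which allows averaging along the path before squaring.

Condition on $\mathcal F$ and on the pairs $\{X_i,X_i'\}$ only. Let $F_i$ be the density of $R_i+N_i$ given $\mathcal G$, and put
$$\hat W_i=Y_i-s_i^-\hat X_{i-1}-s_i^+\hat X_i .$$
The weight contributed by chip $i$ depends on the signs only through $\tau_{i-1}\tau_i$. Hence the conditional mean of $\tau_0\tau_n$ is $\prod_i\tanh J_i$, where $\pm2J_i$ is the mixed second difference of $\log F_i(\hat W_i-s_i^-x-s_i^+y)$ over $x\in\{e_{i-1},e_{i-1}'\}$ and $y\in\{e_i,e_i'\}$.

Fix $\varepsilon\in(0,1)$, and set
$$d_i=|e_{i-1}|+|e_{i-1}'|+|e_i|+|e_i'|,\qquad A_i=|(\log F_i)''(\hat W_i)|+\varepsilon\,\Theta_i(\hat W_i).$$
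By (13) and the inequality $d\le\varepsilon e^{d^2/\varepsilon^2}$,
$$\prod_i|J_i|\le G\,\Phi,\qquad G=\prod_{i=1}^nD_{i-1}D_iA_i,\qquad\Phi=e^{(50+\varepsilon^{-2})\sum_id_i^2}.\tag{14}$$

Let $\mathsf Q$ be the model in which the path chips instead produce $\hat W_i=R_i+N_i$, with all else unchanged. The density of the true model with respect to $\mathsf Q$ is
$$\mathcal L_1=\exp\sum_i\big(z_iN_i-z_i^2/2\big),\qquad z_i=s_i^-e_{i-1}+s_i^+e_i,$$
where $N_i=\hat W_i-R_i$. When each model is equipped with its own second replica, the density becomes $\mathcal L=\mathcal L_1\mathcal L_1'/\mathsf E_{\mathsf Q}[\mathcal L_1\mid\mathcal F]$.

Call a positive variable *negligible* if each fixed real power of it has $\mathsf Q$-mean at most $e^{o(1)n}$. By the inequalities of Hölder and Jensen, this property is preserved by products, powers and conditional expectations. The $e_i$ are independent and sub-Gaussian with proxy $O(1/\Lambda)$, so $\exp\sum e_i^2$ is negligible. Also
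$$\mathsf E_{\mathsf Q}\mathcal L_1^\alpha=\mathsf E\exp\Big(\frac{\alpha^2-\alpha}2\sum_iz_i^2\Big).$$
Hence $\mathcal L$ and $\Phi$ are negligible.

Let $\mathcal H^+$ be generated by $\mathcal F,X_0,X_0',X_n,X_n'$. From (3), (14), Jensen's inequality and Bayes' rule,
$$\frac{\Delta_j}2\le\mathsf E_{\mathsf Q}\frac{\mathsf E_{\mathsf Q}[G\Phi\mathcal L\mid\mathcal H^+]^2}{\mathsf E_{\mathsf Q}[\mathcal L\mid\mathcal H^+]}=\mathsf E_{\mathsf Q}[G\tilde G\,\Xi]\le e^{o(1)n}\,\|G\tilde G\|_{L^{1+\varepsilon}(\mathsf Q)}.\tag{15}$$
Here a tilde denotes a conditionally independent copy given $\mathcal H^+$ under $\mathsf Q$, and $\Xi=\Phi\tilde\Phi\mathcal L\tilde{\mathcal L}/\mathsf E_{\mathsf Q}[\mathcal L\mid\mathcal H^+]$ is negligible.

Under $\mathsf Q$ the pieces of the tree remain independent after observation. Thus
$$\Lambda^{2n}G\tilde G=(\Lambda D_0^2)(\Lambda D_n^2)\prod_{i=1}^{n-1}(\Lambda^2D_i^2\tilde D_i^2)\prod_{i=1}^nA_i^2$$
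is a product of independent factors. Each factor $f$ has $\|f\|_2=O(1)$, so interpolation of norms gives $\|f\|_{1+\varepsilon}\le\mathsf E_{\mathsf Q}f+O(\varepsilon)$.

For an interior symbol, $\mathsf E_{\mathsf Q}[D_i^2\tilde D_i^2]=\mathsf EV_i^2$, where $V_i$ is its posterior variance given its own piece. Lemma 6 gives
$$\Lambda^2\,\mathsf EV_i^2\le\frac1{\beta_\infty\eta_{i+1}^2}+o(1),\qquad\mathsf E_{\mathsf Q}A_{i+1}^2=\eta_{i+1}^2+O(\varepsilon)+o(1).$$
The efficiencies cancel when symbol $i$ is paired with chip $i+1$. By (15), uniformly in $\theta$,
$$\Delta_j\le O(1)\,\Lambda^{-2n}\big(1/\beta_\infty+O(\varepsilon)+o(1)\big)^n .$$

There are at most $(\beta\Lambda^2)^n$ paths. Fix $q\in(\beta/\beta_\infty,1)$, then choose $\varepsilon$ small, and then $\Lambda_0$ large. Lemma 1 gives $\mathsf E\,\delta_t\le Cq^n$. ∎

## VII. Conclusion

For locally tree-like linear systems in Gaussian noise whose inputs have finite eighth moments, a small enough load makes BP asymptotically optimal, with no further restriction on the symbol degrees, the constellation or the SNR. A linear receiver first confines every posterior to the scale of the noise. At that scale, the total influence on the root shrinks by a factor of order $\beta$ in each generation.

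The constants 1/2500 and 1/24 have not been optimized. For regular systems of large degree with bounded inputs, the method reaches the input-free threshold of the fixed-point equation. The best constant that holds for all degrees at once remains open.
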